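\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\rp}{\bar\psi^{1/2}}

\title{\bf One cluster at a time: a short proof of the worst-case error formula for causal clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Viviano, Lei, Imbens, Karrer, Schrijvers and Shi showed that, when network spillovers are small, the worst-case mean-squared error of a cluster experiment is approximately a weighted sum of a squared cut and the squared cluster sizes. This paper gives a one-page, self-contained proof of their theorem. Instead of computing covariances between pairs of units, we bound how far the estimator moves when the treatment of one cluster is reversed. This already produces the sharp constant, and a symmetry supplies the matching lower bound. The result holds in finite samples, for any number of clusters of any sizes. The same device also proves the authors' later variant for Lipschitz spillovers.
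\end{abstract}

\section{Introduction}

When one person's treatment affects her neighbors, a comparison of treated and untreated people can miss the effect of treating everyone. Randomizing groups of neighbors together reduces this bias, at the price of fewer independent draws. To choose the groups, an experimenter needs a formula that puts the two costs on one scale.

\citet{V23} provide such a formula. Their main theorem (Theorem 3.3 there) says that the worst-case mean-squared error (MSE) of the difference in means is, up to a factor $1+\mathcal O(\varepsilon)$,
\[
\bar\psi\times(\text{sum of squared cluster shares})+\phi^2\times(\text{average share of neighbors in other clusters})^2 .
\]
Here $\bar\psi$ measures the size of the outcomes, $\phi$ bounds the spillovers, and $\varepsilon$ measures the spillovers relative to the sparsity of the network. Their clustering algorithm and their rule for comparing designs both rest on this theorem.

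The work in the original proof lies in the variance, which is expanded over all pairs of units. One lemma determines which pairs are independent. A second estimates the other covariances, within and across clusters, by splitting each into twelve terms. The dependent pairs are then counted, using a balance condition on the cluster sizes. The expansion is needed again for the lower bound.

Our proof uses none of these steps. We view the estimator as a function of the coins that assign the clusters, and reverse one coin. The units in that cluster change sign in the estimator, their outside neighbors move by at most $2\phi$, and nobody else moves. The variance is at most one quarter of the sum of the squared changes, by the Efron--Stein inequality, whose two-line proof we include. This inequality is often used only to find an order of magnitude. Here it gives the right constant, because it is an equality for linear functions of the coins and the estimator is linear when there are no spillovers. For the lower bound, the error under a linear outcome model is the sum of an odd and an even function of the coins, so the two parts are uncorrelated.

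We obtain two results. First, Theorem \ref{thm:main} proves the theorem of \citet{V23} in full, with explicit constants and without requiring many or balanced clusters. Section \ref{sec:opt} records the consequence for the choice of clusters. Second, Theorem \ref{thm:lip} applies the same reversal to the variant stated in the December 2026 revision of their paper \citep{V26}. The whole proof of the first result is Appendix \ref{app:main}.

\subsection{Related literature}

\paragraph{Worst-case analysis of cluster designs}
The model and the formula are due to \citet{V23}. So are the short argument for the bias and the linear outcome model that attains it, both of which we keep. Our contribution is the treatment of the variance. The revision \citep[Theorem 3.2]{V26} removes the restriction on the size of spillovers, but works with a smaller class of outcomes and gives the bias a weight of at least one. It does not contain the earlier theorem, and its conclusion fails for the earlier class (Example \ref{ex}). We know of no other proof of the earlier theorem. In other models, \citet{BMP22} link minimax bias to a cut, and \citet{T26} bound the worst-case MSE from above under interference and homophily. \citet{DL26} bound the minimax risk under individual randomization on vertex-transitive graphs, when each treatment has a bounded effect on each neighbor.

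\paragraph{Variance bounds by changing one coordinate}
The inequality we use goes back to \citet{ES81} and \citet{S86}. See \citet[Chapter 3]{BLM13} for its bounded-differences form, and \citet[Chapter 2]{OD14} for the proof reproduced here. Perturbing treatments is also an established tool under interference. \citet{C18} proves central limit theorems with discrete derivatives of the outcomes. Closest in method are \citet{PW26}, who use Poincar\'e inequalities to build conservative variance estimators by leaving out blocks of treatments. What we add is that this kind of bound identifies the worst-case variance in the causal clustering problem, including its constant.

\section{Setup}

We use the model of \citet{V23}. There are $n$ units, linked by a fixed symmetric matrix $\mathbf A\in\{0,1\}^{n\times n}$. Write
\[
\mathcal N_i=\{j:\mathbf A_{ij}=1\},\qquad
\mathbf L_{ij}=\frac{\mathbf A_{ij}}{\max\{1,|\mathcal N_i|\}},\qquad
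N=\max\{1,\max_i|\mathcal N_i|\}.
\]
Under the assignment $\dd\in\{0,1\}^n$, unit $i$ has the non-random outcome $\mu_i(\dd)$. The target is the global effect $\tau=\frac1n\sum_i[\mu_i(\one)-\mu_i(\zero)]$.

\subsection{Potential outcomes and spillovers}

Let $q_i(\dd)=\sum_j\mathbf L_{ij}1\{d_j\ne d_i\}\in[0,1]$ be the share of $i$'s neighbors whose treatment differs from her own.

\begin{ass}[Neighborhood interference]\label{a:local}
Each $\mu_i(\dd)$ depends only on $d_i$ and $(d_j)_{j\in\mathcal N_i}$.
\end{ass}

\begin{ass}[Outcome class]\label{a:class}
Fix constants $\psi_L<\psi_R$, and let $\phi=\phi_n\in[0,\psi_R-\psi_L]$. The class $\mathcal M$ consists of all $\mu=(\mu_1,\dots,\mu_n)$ that satisfy Assumption \ref{a:local} and, for every $i$ and $\dd$,
\[
\text{(i)}\quad \psi_L\le\mu_i(\dd)\le\psi_R,\qquad\qquad
\text{(ii)}\quad |\mu_i(\dd)-\mu_i(d_i\one)|\le\phi\,q_i(\dd).
\]
\end{ass}

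\begin{ass}[Small spillovers]\label{a:small}
The sequence $\varepsilon_n=\phi\min\{n,N^2\}$ has $\limsup_n\varepsilon_n\le\varepsilon<\infty$.
\end{ass}

Condition (ii) combines the two inequalities that \citet{V23} state for $d_i=0$ and $d_i=1$. Put $\rp=2\max\{|\psi_L|,|\psi_R|\}$, so that $\phi\le\rp$. Negating all outcomes changes neither variances nor absolute biases. We therefore assume throughout that $\rp=2\psi_R$.

\subsection{Design and estimator}

A clustering $\mathcal C$ partitions the units into sets $c_1,\dots,c_K$ with sizes $n_k$ and shares $p_k=n_k/n$. Let $c(i)$ be the index of the cluster that contains $i$.

\begin{ass}[Cluster randomization]\label{a:design}
The clustering is non-random, and $Z_1,\dots,Z_K$ are independent and uniform on $\{-1,1\}$. Unit $i$ receives the treatment $D_i=(1+Z_{c(i)})/2$.
\end{ass}

\citet{V23} also require $\max_kn_k\le\bar\gamma n/K$ for a constant $\bar\gamma$, and $K\to\infty$. Our main result needs neither condition. The observed outcomes are $Y_i=\mu_i(\mathbf D)$, and the estimator is
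\[
\hat\tau=\frac2n\sum_{i=1}^nZ_{c(i)}Y_i .
\]

\section{Bias, variance and MSE for a fixed clustering}

For a weight $\lambda\ge0$, define
\[
\mathcal B_n(\mathcal C,\lambda)=\sup_{\mu\in\mathcal M}\Big\{\Var_\mu(\hat\tau)+\lambda\big(\E_\mu[\hat\tau]-\tau\big)^2\Big\}.
\]
The choice $\lambda=1$ gives the worst-case MSE. The proposed approximation is
\[
\mathcal B_n^*(\mathcal C,\lambda)=\bar\psi\,v+\lambda\phi^2b^2,\qquad
v=\sum_{k=1}^Kp_k^2,\qquad
b=\frac1n\sum_{i,j}\mathbf L_{ij}1\{c(i)\ne c(j)\}.
\]
Both lower bounds below come from the linear model
\begin{equation}\label{eq:model}
\mu_i^\circ(\dd)=
\begin{cases}
\psi_R-\phi\,q_i(\dd)&\text{if }d_i=1,\\
\psi_R-\phi\,(1-q_i(\dd))&\text{if }d_i=0.
\end{cases}
\end{equation}
It belongs to $\mathcal M$, since it takes values in $[\psi_R-\phi,\psi_R]$ and satisfies (ii) with equality.

\begin{lem}[Bias]\label{lem:bias}
Under Assumptions \ref{a:local}, \ref{a:class} and \ref{a:design}, $|\E_\mu[\hat\tau]-\tau|\le\phi b$ for all $\mu\in\mathcal M$, with equality at $\mu^\circ$.
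\end{lem}

Appendix \ref{app:bias} contains the proof. Two neighbors can receive different treatments only if they lie in different clusters, and then they do so half of the time.

\begin{lem}[Variance]\label{lem:var}
Let $m=\min\{N,\sqrt n\}$. Under Assumptions \ref{a:local}, \ref{a:class} and \ref{a:design},
\[
\Var_\mu(\hat\tau)\le(\rp+2\phi m)^2\,v\quad\text{for all }\mu\in\mathcal M,
\qquad
\Var_{\mu^\circ}(\hat\tau)\ge(\rp-\phi)^2\,v .
\]
\end{lem}

Appendix \ref{app:var} contains the proof. In the upper bound, $\rp$ accounts for the members of the reversed cluster and $2\phi m$ accounts for the spillovers.

\begin{thm}[Worst-case MSE]\label{thm:main}
Under Assumptions \ref{a:local}, \ref{a:class} and \ref{a:design}, for every $n$, every clustering $\mathcal C$ and every $\lambda\ge0$,
\begin{equation}\label{eq:sandwich}
(\rp-\phi)^2v+\lambda\phi^2b^2\;\le\;\mathcal B_n(\mathcal C,\lambda)\;\le\;(\rp+2\phi m)^2v+\lambda\phi^2b^2 ,
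\end{equation}
and consequently
\begin{equation}\label{eq:ratio}
\left|\frac{\mathcal B_n(\mathcal C,\lambda)}{\mathcal B_n^*(\mathcal C,\lambda)}-1\right|\le\frac{8\,\varepsilon_n}{\rp}.
\end{equation}
If Assumption \ref{a:small} also holds, then $\mathcal B_n(\mathcal C,\lambda)=\mathcal B_n^*(\mathcal C,\lambda)(1+\mathcal O(\varepsilon))$ as $n\to\infty$, uniformly in $\mathcal C$ and $\lambda$.
\end{thm}

Appendix \ref{app:thm} contains the proof. The last sentence is the theorem of \citet{V23}. As in that paper, it is a statement about the limit, and for $\varepsilon=0$ it means that the ratio tends to one.

\begin{rem}[Denser networks]
By \eqref{eq:sandwich}, the ratio tends to one as soon as $\phi N\to0$. For spillovers of order $n^{-1/2}$ this allows $N=o(n^{1/2})$, whereas Assumption \ref{a:small} with $\varepsilon=0$ requires $N=o(n^{1/4})$. \qed
\end{rem}

\section{Choosing the clustering}\label{sec:opt}

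Suppose that $\lambda\phi^2>0$. Set $\xi=\bar\psi/(\lambda\phi^2)$ and $\mathbf X_{ij}=1\{c(i)=c(j)\}$. The definitions of $v$ and $b$ give
\begin{equation}\label{eq:cut}
\frac{\mathcal B_n^*(\mathcal C,\lambda)}{\lambda\phi^2}=\frac{\xi}{n^2}\tr(\one\one^\top\mathbf X)+z^2,
\qquad z=\frac1n\tr\big(\mathbf L^\top(\one\one^\top-\mathbf X)\big).
\end{equation}
Since $z^2$ is the least $t$ with $\left(\begin{smallmatrix}t&z\\z&1\end{smallmatrix}\right)\succeq0$, minimizing \eqref{eq:cut} is the penalized min-cut program of \citet[Theorem 4.1]{V23}. Its solution inherits a finite-sample guarantee.

\begin{cor}
Let Assumptions \ref{a:local}, \ref{a:class} and \ref{a:design} hold, with $\lambda>0$ and $0<\phi<\rp$. If $\mathcal C^\star$ minimizes \eqref{eq:cut} over a family $\mathfrak C$ of clusterings, then
\[
\mathcal B_n(\mathcal C^\star,\lambda)\le\left(\frac{\rp+2\phi m}{\rp-\phi}\right)^2\min_{\mathcal C\in\mathfrak C}\mathcal B_n(\mathcal C,\lambda).
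\]
\end{cor}

Indeed, \eqref{eq:sandwich} places $\mathcal B_n/\mathcal B_n^*$ between $(\rp-\phi)^2/\bar\psi$ and $(\rp+2\phi m)^2/\bar\psi$ for every clustering.

\section{Extension to Lipschitz spillovers}

\citet{V26} study the subclass of $\mathcal M$ in which
\begin{equation}\label{eq:lip}
|\mu_i(\dd)-\mu_i(\dd')|\le\phi\,\Big|\sum_j\mathbf L_{ij}(d_j-d_j')\Big|\qquad\text{whenever }d_i=d_i'.
\end{equation}
Let $\mathcal B_n^{\mathrm{Lip}}$ be defined as $\mathcal B_n$, with the supremum restricted to this subclass. Their Theorem 3.2 states that $\mathcal B_n^{\mathrm{Lip}}/\mathcal B_n^*=1+\mathcal O(K^{-1/2})$ for balanced clusters and $\lambda\ge1$, without Assumption \ref{a:small}. Reversing one cluster gives this result as well.

\begin{thm}\label{thm:lip}
Under Assumptions \ref{a:local}, \ref{a:class} and \ref{a:design}, for every clustering $\mathcal C$ and every $\lambda\ge1$,
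\[
\left|\frac{\mathcal B_n^{\mathrm{Lip}}(\mathcal C,\lambda)}{\mathcal B_n^*(\mathcal C,\lambda)}-1\right|\le\frac{2\max_kp_k}{\sqrt v}.
\]
If $\max_kn_k\le\bar\gamma n/K$, the right-hand side is at most $2\bar\gamma/\sqrt K$.
\end{thm}

Appendix \ref{app:lip} contains the proof. It borrows from \citet{V26} the idea of bounding the bias and the variance due to spillovers jointly. We have consulted their statement and outline but not their full proof, so we do not claim that this second argument is new. The following example shows that Theorem \ref{thm:lip} does not extend to the class $\mathcal M$ of the main theorem.

\begin{exmp}\label{ex}
Take the complete graph on $n\ge4$ units, singleton clusters, $\psi_R=-\psi_L=1/2$, $\phi=n^{-1/2}$ and $\lambda=1$. Then $\mathcal B_n^*=2/n$. Let $\sigma(\dd)=1$ if at least half of the units are treated, and $\sigma(\dd)=-1$ otherwise. The model $\mu_i(\dd)=\frac12-\phi+\phi(2d_i-1)\sigma(\dd)q_i(\dd)$ lies in $\mathcal M$ and has $\tau=0$. With $\bar Z=\frac1n\sum_kZ_k$,
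\[
\sqrt n\,|\hat\tau|=(1-2\phi)\sqrt n\,|\bar Z|+\frac{n}{n-1}(1-\bar Z^2).
\]
This converges in distribution to $|G|+1$, where $G$ is standard normal. By Fatou's lemma, $\liminf_n\mathcal B_n/\mathcal B_n^*\ge1+\sqrt{2/\pi}$. \qed
\end{exmp}

\section{Conclusions}

The worst-case error of a cluster experiment with small spillovers can be read from the effect of reversing one cluster. The dependence between individual outcomes never has to be described. Our argument relies on independent assignments across clusters. A natural next step is to ask whether the Poincar\'e inequalities of \citet{PW26} give equally sharp formulas for stratified or completely randomized designs.

\appendix

\section{Proof of the main result}\label{app:main}

\subsection{Proof of Lemma \ref{lem:bias}}\label{app:bias}

Let $Q=\frac2n\sum_iq_i(\mathbf D)\in[0,2]$. The event $D_i\ne D_j$ has probability $\frac12 1\{c(i)\ne c(j)\}$, so $\E[Q]=b$. For either value of $D_i$,
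\[
2Z_{c(i)}\mu_i(D_i\one)=\mu_i(\one)-\mu_i(\zero)+Z_{c(i)}[\mu_i(\one)+\mu_i(\zero)].
\]
Averaging over $i$ gives
\begin{equation}\label{eq:split}
\hat\tau-\tau=\sum_ka_kZ_k+R,
\end{equation}
where
\[
a_k=\frac1n\sum_{i\in c_k}[\mu_i(\one)+\mu_i(\zero)],\qquad
R=\frac2n\sum_iZ_{c(i)}[Y_i-\mu_i(D_i\one)].
\]
Thus the bias is $\E[R]$. Condition (ii) gives $|R|\le\phi Q$, and \eqref{eq:model} gives $R=-\phi Q$ at $\mu^\circ$. Both claims follow by taking expectations. \qed

\subsection{Proof of Lemma \ref{lem:var}}\label{app:var}

\paragraph{Upper bound}
Let $\hat\tau^{(k)}$ be the value of the estimator when $Z_k$ is replaced by $-Z_k$, and put $\Delta_k=(\hat\tau-\hat\tau^{(k)})/2$. Expand $\hat\tau=\sum_Tf_TZ_T$ in the orthonormal basis $Z_T=\prod_{k\in T}Z_k$, $T\subseteq\{1,\dots,K\}$. Then $\Delta_k=\sum_{T\ni k}f_TZ_T$, which yields the Efron--Stein inequality
\begin{equation}\label{eq:ES}
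\Var(\hat\tau)=\sum_{T\ne\emptyset}f_T^2\le\sum_T|T|f_T^2=\sum_k\E[\Delta_k^2].
\end{equation}
Now reverse $Z_k$ and follow the summands $Z_{c(i)}Y_i$.
\begin{itemize}
\item Each of the $n_k$ summands with $i\in c_k$ changes by at most $\rp$, by (i).
\item At most $Nn_k$ units outside $c_k$ have a neighbor in $c_k$, because $\mathbf A$ is symmetric. Such a unit keeps its treatment. By (ii), its outcome is within $\phi$ of $\mu_i(D_i\one)$ both before and after the reversal, so its summand changes by at most $2\phi$.
\item All other summands are unchanged, by Assumption \ref{a:local}.
\end{itemize}
Hence $|\Delta_k|\le(\rp+2\phi N)p_k$, and \eqref{eq:ES} gives $\Var(\hat\tau)\le(\rp+2\phi N)^2v$.

The same bound holds with $\sqrt n$ in place of $N$. Since $|a_k|\le\rp p_k$, $|R|\le2\phi$ and $v\ge1/n$, the triangle inequality in \eqref{eq:split} gives
$\Var(\hat\tau)^{1/2}\le\rp\sqrt v+2\phi\le(\rp+2\phi\sqrt n)\sqrt v$.

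\paragraph{Lower bound}
At $\mu^\circ$ we have $a_k=(\rp-\phi)p_k$ and $R=-\phi Q$. Reversing all the coins leaves $Q$ unchanged and negates $Z_k$, so $\E[Z_kQ]=0$. The two terms on the right of \eqref{eq:split} are therefore uncorrelated, and
$\Var(\hat\tau)\ge\sum_ka_k^2=(\rp-\phi)^2v$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

The two lemmas give \eqref{eq:sandwich}, because both lower bounds hold at the same model $\mu^\circ$. Since $m\ge1$ and $\phi\le\rp$, it follows that
\[
|\mathcal B_n-\mathcal B_n^*|\le(4\rp\phi m+4\phi^2m^2)\,v\le8\rp\phi m^2v=8\rp\varepsilon_nv .
\]
Dividing by $\mathcal B_n^*\ge\bar\psi v$ proves \eqref{eq:ratio}. Under Assumption \ref{a:small}, the right-hand side of \eqref{eq:ratio} has limit superior at most $8\varepsilon/\rp$. \qed

\section{Proof of Theorem \ref{thm:lip}}\label{app:lip}

We keep the notation of Appendix \ref{app:main} and write $p=\max_kp_k$. Set $W_{kl}=\frac1n\sum_{i\in c_k,\,j\in c_l}\mathbf L_{ij}$ for $k\ne l$, and $W_{kk}=0$. These numbers lie in $[0,p]$ and sum to $b$. Moreover $Q=b-\sum_{k<l}(W_{kl}+W_{lk})Z_kZ_l$, so
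\[
\Var(Q)=\sum_{k<l}(W_{kl}+W_{lk})^2\le2pb .
\]

\paragraph{Upper bound}
By \eqref{eq:lip}, reversing $Z_k$ changes the outcome of a unit $i\notin c_k$ by at most $\phi\sum_{j\in c_k}\mathbf L_{ij}$. Hence $t_k=\E[Z_k\hat\tau]=\E[Z_k\Delta_k]$ satisfies $|t_k|\le\rp p_k+\phi\sum_lW_{lk}$. Expanding the variance of $R=\hat\tau-\tau-\sum_ka_kZ_k$ gives
\[
\Var(\hat\tau)-\Var(R)=\sum_k(2a_kt_k-a_k^2)\le\bar\psi v+2\rp\phi pb ,
\]
where we used $2|a_k|\rp p_k-a_k^2\le\bar\psi p_k^2$ and $|a_k|\le\rp p$. Since $\lambda\ge1$ and $|R|\le\phi Q$,
\[
\Var(R)+\lambda(\E[R])^2=\E[R^2]+(\lambda-1)(\E[R])^2\le\phi^2\Var(Q)+\lambda\phi^2b^2 .
\]
Adding the last two displays and using $\phi\le\rp$, we get $\mathcal B_n^{\mathrm{Lip}}\le\mathcal B_n^*+4\rp\phi pb$.

\paragraph{Lower bound}
Let $\beta_i=\sum_j\mathbf L_{ij}1\{c(j)\ne c(i)\}$. In the second line of \eqref{eq:model}, replace $1-q_i(\dd)$ by $\max\{\beta_i-q_i(\dd),0\}$. The new model lies in $\mathcal M$ and satisfies \eqref{eq:lip}. Under the design $q_i(\mathbf D)\le\beta_i$, so we still have $R=-\phi Q$. As in Appendix \ref{app:main}, the squared bias is $\phi^2b^2$ and the variance is at least $\sum_ka_k^2$. Now $a_k=\rp p_k-\phi\sum_lW_{kl}$, so $\sum_ka_k^2\ge\bar\psi v-2\rp\phi pb$. Thus $\mathcal B_n^{\mathrm{Lip}}\ge\mathcal B_n^*-2\rp\phi pb$.

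\paragraph{Collecting the bounds}
Since $\mathcal B_n^*\ge\bar\psi v+\phi^2b^2\ge2\rp\phi b\sqrt v$, we conclude that $|\mathcal B_n^{\mathrm{Lip}}-\mathcal B_n^*|\le(2p/\sqrt v)\,\mathcal B_n^*$. The last claim follows from $p\le\bar\gamma/K$ and $v\ge1/K$. \qed

\end{document}
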